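\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem-non}{Theorem}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{The Sample Complexity of Multi-Dimensional CDFs\\ by Reduction to One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Castiglioni, Lunghi, and Marchesi: with one-bit feedback, $\frac{1}{\epsilon^3}\log(K/\delta)^{\cO(n)}$ queries suffice to learn any $n$-dimensional \emph{cumulative distribution function} (CDF) within $\epsilon$ at all points of a grid of resolution $1/K$, with probability $1-\delta$. Two elementary identities reduce the problem to polylogarithmically many one-dimensional instances, all fixed in advance. Each instance is solved by binary search.
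\end{abstract}

\section{Introduction}

In this paper, we revisit the problem of learning a multi-dimensional CDF from \emph{one-bit feedback}. A random vector $X\in[0,1]^n$ has an unknown distribution. In each round the learner names a point $x$ and is told only whether a fresh copy of $X$ is at most $x$ in every coordinate. From these bits, it must estimate $F(x)\coloneqq\PP(X\le x)$ at all points of a fine grid simultaneously.

The case $n=1$ is well understood. Each grid point acts as a coin, and the biases of the coins are nondecreasing, as in the noisy binary search model of Karp and Kleinberg~\cite{KK07}. Meister and Nietert~\cite{MN21} learn the CDF within $\epsilon$ by searching for $\cO(1/\epsilon)$ quantiles, which takes $\widetilde{\cO}(1/\epsilon^3)$ queries. The exponent $3$ is optimal~\cite{PSTW23,OGKG23}.

Motivated by pricing in markets with several buyers and sellers, Castiglioni, Lunghi, and Marchesi~\cite{CLM26a} proved that the same exponent suffices in every fixed dimension.

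\begin{theorem-non}[{\cite[Theorem~3.1]{CLM26a}}]
For every distribution on $[0,1]^n$, one can estimate $F$ within $\epsilon$ on the whole grid $\{0,1/K,\dots,1\}^n$, with probability at least $1-\delta$, from $\frac{1}{\epsilon^3}\log(K/\delta)^{\cO(n)}$ queries.
\end{theorem-non}

\subsection{Overview of the Results}

We show that this theorem follows from its one-dimensional case, used as a black box. With $b\coloneqq\lceil\log_2(K+2)\rceil$, the $n$-dimensional problem splits into $b^n$ separate one-dimensional problems, each to be solved with accuracy $\epsilon/(2^{n+1}b^n)$. We also prove the one-dimensional case, so the only outside result we use is Hoeffding's inequality.

Nothing is lost in the bound (Theorem~\ref{thm:main}). For fixed $n$, we use $\cO(\epsilon^{-3}\log^{4n+1}(K)\log(K/\delta))$ queries on every run, while the analysis in~\cite{CLM26a} gives $\cO(\epsilon^{-3}\log^{4n+2}(K)\log^{3/2}(K/\delta))$. The consequences for bounded densities and for fixed-price mechanisms carry over unchanged.

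\subsection{Challenges and Techniques}

A natural plan is to cut the cube into strips and to learn a monotone function along each strip. However, there are at least $K^{n-1}$ strips, far too many to give each its own budget.

\paragraph{Relation with Earlier Proofs}
The proof in~\cite{CLM26a}, the only one we know for general $n$, overcomes this by learning where the mass lies. It subdivides one coordinate adaptively, builds a hierarchy over the resulting intervals, and recurses on the next coordinate inside every member of the hierarchy. One induction bounds the total mass, and then the size, of this random family of hyperrectangles. A second induction bounds the error of a recursive estimator.

For $n=2$, later work on bilateral trade~\cite{CLM26b,BDFL26} uses a fixed binary tree on one coordinate. It still subdivides each strip adaptively and charges the cost to the mass of the strip. Those arguments also cope with restrictions on the query points, which we do not consider, and they use $\widetilde{\cO}(K/\epsilon^2+1/\epsilon^3)$ queries.

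\paragraph{Our Approach}
We lay the strips end to end. Together they form a single line of total mass one, so there is no budget to distribute. This removes the adaptive family, the accounting of its mass, and both inductions. What remains are the two observations shown in Figure~\ref{fig:idea}.
\begin{itemize}
\item \textbf{A partition is a one-dimensional problem.} Cut the grid into congruent boxes, called cells, and list them in lexicographic order. Every initial segment of the list is a union of at most $n$ boxes, so its probability is a signed sum of fewer than $2^n$ values of $F$. One run of a one-dimensional learner therefore estimates the probabilities of all the cells.
\item \textbf{Few partitions are needed.} Every value of $F$ on the grid is a sum of cell probabilities, with at most one cell from each of $b^n$ fixed dyadic partitions.
\end{itemize}
The second observation is the standard dyadic decomposition from range searching~\cite{Ben80}. Keeping one estimator per dyadic partition is also standard in sketching; see~\cite{CM05} and, in several dimensions, \cite[Section~4.1]{PS26}. Querying a random term of an inclusion--exclusion formula is taken from~\cite{CLM26a}, and trading a geometric problem for a few linear orders is a familiar theme elsewhere~\cite{CHJ20}. Our contribution is the lexicographic reduction in the first observation, which to our knowledge has not been used for this problem.

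\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.48]
\fill[gray!30] (0,0) rectangle (4,8);
\fill[gray!30] (4,0) rectangle (6,6);
\draw[step=2] (0,0) grid (8,8);
\draw[very thick] (0,0)--(6,0)--(6,6)--(4,6)--(4,8)--(0,8)--cycle;
\foreach \a in {0,...,3}{\foreach \c in {0,...,3}{
  \pgfmathtruncatemacro{\num}{4*\a+\c+1}
  \node at (2*\a+1,2*\c+1) {\small\num};}}
\begin{scope}[shift={(12,0)}]
\fill[gray!30] (0,0) rectangle (7,5);
\draw (0,0) rectangle (8,8);
\draw (4,0)--(4,5) (6,0)--(6,5) (0,4)--(7,4);
\draw[very thick] (0,0) rectangle (7,5);
\fill (7,5) circle (5pt) node[above] {$y$};
\end{scope}
\end{tikzpicture}
\caption{Left: for $n=2$, an initial segment of the lexicographic order is the union of two lower quadrants. Right: the quadrant below $y=(7,5)=(4+2+1,\,4+1)$ is a disjoint union of dyadic cells, no two of the same shape.}
\label{fig:idea}
\end{figure}

\section{Preliminaries}\label{sec:prelim}

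\paragraph{Learning Interaction Model}
A \emph{query} at $x\in[0,1]^n$ returns the bit $\II[X\le x]$ for a new independent copy of $X$. The learner may choose $x$ using earlier answers and its own randomness. For an integer $K\ge1$, the grid is $\cG_K\coloneqq\{0,1/K,\dots,1\}^n$. Nothing is assumed about the distribution of $X$ on $[0,1]^n$.

\paragraph{Notation}
Products, quotients, and roundings of vectors are taken coordinatewise, and $\le$ or $<$ between vectors must hold in every coordinate. We write $\one$ for the all-ones vector, $\prec$ for the strict lexicographic order, and $[m]$ for $\{1,\dots,m\}$. In asymptotic bounds, logarithms are understood to be at least $2$.

\paragraph{Integer Coordinates}
Let
\[
b\coloneqq\lceil\log_2(K+2)\rceil,\qquad U\coloneqq\{0,\dots,2^b-1\}^n,\qquad Y\coloneqq\lceil KX\rceil\in U.
\]
For $x\in\cG_K$, the vector $Kx+\one$ belongs to $U$, and
\begin{equation}\label{eq:grid}
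F(x)=\PP(Y<Kx+\one).
\end{equation}
For any vector $y$ of nonnegative integers, a fresh bit $\II[Y<y]$ costs at most one query. Indeed, it is zero if some $y_i=0$, and otherwise it equals $\II[X\le x]$ with $x_i=\min\{(y_i-1)/K,\,1\}$.

A \emph{shape} is a vector of side lengths $s\in\cS\coloneqq\{1,2,4,\dots,2^{b-1}\}^n$. There are $b^n$ shapes. The \emph{cells} of shape $s$ are the level sets of the map $y\mapsto\fl{y/s}$ on $U$.

\section{Main Results and Proof Plan}

We prove the theorem in the following explicit form. Section~\ref{sec:cells} estimates the probabilities of all cells of one shape, and Section~\ref{sec:sum} adds up such estimates to recover $F$.

\begin{theorem}\label{thm:main}
Let $n,K\ge1$ be integers and let $\epsilon,\delta\in(0,1)$. There is an algorithm that always makes at most
\[
\cO\!\left(\frac{n\,8^n\,b^{4n+1}\,\bigl(nb+\log(1/\delta)\bigr)}{\epsilon^3}\right)\;\le\;\frac{1}{\epsilon^3}\log(K/\delta)^{\cO(n)}
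\]
queries and whose output $\widetilde P:\cG_K\to[0,1]$ satisfies $\max_{x\in\cG_K}|\widetilde P(x)-F(x)|\le\epsilon$ with probability at least $1-\delta$. The implied constants are absolute.
\end{theorem}

As in~\cite{CLM26a}, a bounded density extends the guarantee to the whole cube.

\begin{corollary}
If $X$ has a density bounded by $\sigma$, then $\frac{1}{\epsilon^3}\log(\sigma n/(\epsilon\delta))^{\cO(n)}$ queries suffice to estimate $F$ within $\epsilon$ on all of $[0,1]^n$, with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$ and $K=\lceil2\sigma n/\epsilon\rceil$. At $x$, return the estimate for $\bar x\coloneqq\lceil Kx\rceil/K$. The additional error is $F(\bar x)-F(x)\le\sum_i\PP(x_i<X_i\le\bar x_i)\le n\sigma/K\le\epsilon/2$.
\end{proof}

\section{Cell Probability Estimation}\label{sec:cells}

\subsection{The One-Dimensional Problem}

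The first lemma is known. It is the quantile method of~\cite{MN21}, here with plain bisection.

\begin{lemma}\label{lem:coins}
Let $\alpha,\beta\in(0,1)$. Given $M$ coins with unknown heads probabilities $p_1\le\dots\le p_M$, one can estimate all of them within $\alpha$, with probability at least $1-\beta$, using $\cO(\alpha^{-3}\log(M)\log(M/\beta))$ flips on every run.
\end{lemma}

\begin{proof}
Let $m\coloneqq\lceil2/\alpha\rceil$ and $N\coloneqq\lceil m^2\ln(2M/\beta)\rceil$. Let $\widehat p_j$ be the fraction of heads in $N$ flips of coin $j$. We regard these flips as drawn in advance, but the algorithm performs them only when it first needs $\widehat p_j$. Put $p_0=\widehat p_0=0$ and $p_{M+1}=\widehat p_{M+1}=1$. By Hoeffding's inequality and a union bound, with probability at least $1-2Me^{-2N/m^2}\ge1-\beta$,
\begin{equation}\label{eq:clean}
|\widehat p_j-p_j|\le1/m\qquad\text{for all } j.
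\end{equation}

For each $k\in[m]$, bisect the range $(u,v)=(0,M+1)$ while keeping the invariant $\widehat p_u<k/m\le\widehat p_v$. This does not require $\widehat p$ to be monotone. After at most $\lceil\log_2(M+1)\rceil$ steps we reach an index $v_k$ with $\widehat p_{v_k-1}<k/m\le\widehat p_{v_k}$. Output
\[
\widetilde p_j\coloneqq\tfrac1m\,\bigl|\{k\in[m]:v_k\le j\}\bigr|.
\]
The number of flips is at most $mN\lceil\log_2(M+1)\rceil$, which is within the stated bound. By~\eqref{eq:clean} and the monotonicity of $p$,
\[
v_k\le j\ \Longrightarrow\ k\le m\widehat p_{v_k}\le mp_j+1,
\qquad\qquad
v_k>j\ \Longrightarrow\ k>m\widehat p_{v_k-1}\ge mp_j-1.
\]
Thus $\widetilde p_j$ counts every $k\le mp_j-1$ and no $k>mp_j+1$, so $|\widetilde p_j-p_j|\le2/m\le\alpha$.
\end{proof}

\subsection{Reduction to One Dimension}

Next, we turn the cells of one shape into a single row of monotone coins.

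\begin{lemma}\label{lem:cells}
Fix a shape $s\in\cS$ and $\eta,\beta\in(0,1)$, and let $Z\coloneqq\fl{Y/s}$. One can estimate $\PP(Z=z)$ within $\eta$ for all $z\in U$, with probability at least $1-\beta$, using $\cO\bigl(8^n\eta^{-3}\,nb\,(nb+\log(1/\beta))\bigr)$ queries on every run.
\end{lemma}

\begin{proof}
Let $H(z)\coloneqq\PP(Z\prec z)$. Splitting according to the first coordinate in which $Z$ and $z$ differ,
\begin{equation}\label{eq:lex}
\II[Z\prec z]=\sum_{i=1}^n\II[Z_i<z_i]\prod_{j<i}\Bigl(\II[Z_j<z_j+1]-\II[Z_j<z_j]\Bigr).
\end{equation}
Expanding the products gives $r\coloneqq2^n-1$ terms of the form $\pm\II[Z<w]$, where we set $w_j=2^b$ in the unconstrained coordinates. The number $c$ of minus signs does not depend on $z$. Each bit $\II[Z<w]=\II[Y<sw]$ costs at most one query.

To flip \emph{coin $z$}, pick one of the $r$ terms uniformly at random, query its bit, and complement the answer if the sign is minus. The flips are independent, and the result is $1$ with probability
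\[
p_z=\frac{H(z)+c}{r},
\]
which is nondecreasing along the lexicographic order of $U$. Apply Lemma~\ref{lem:coins} with $M=2^{nb}$ and $\alpha=\eta/(2r)$. This uses the stated number of queries, and with probability at least $1-\beta$ every $r\widetilde p_z-c$ is within $\eta/2$ of $H(z)$.

Finally, $\PP(Z=z)=H(z^+)-H(z)$, where $z^+$ is the successor of $z$ in $U$ (for the last $z$, read $H(z^+)$ as $1$). Subtracting the two estimates gives an error of at most $\eta$.
\end{proof}

\section{From Cells to Estimates}\label{sec:sum}

It remains to write $F$ in terms of cells. For $y\in U$, let $\cS(y)$ be the set of shapes $s$ for which all coordinates of $\fl{y/s}$ are odd.

\begin{lemma}\label{lem:dyadic}
For every $y\in U$,
\begin{equation}\label{eq:dyadic}
\PP(Y<y)=\sum_{s\in\cS(y)}\PP\bigl(\fl{Y/s}=\fl{y/s}-\one\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $Y_i$ and $y_i$ with $b$ binary digits. Then $Y_i<y_i$ exactly when there is a position at which $y_i$ has a one, $Y_i$ has a zero, and all higher digits agree. There is at most one such position. Indexing positions by their place value $s_i$, we get
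\[
\II[Y_i<y_i]=\sum_{\substack{s_i\in\{1,2,4,\dots,2^{b-1}\}\\ \fl{y_i/s_i}\text{ odd}}}\II\bigl[\fl{Y_i/s_i}=\fl{y_i/s_i}-1\bigr].
\]
Multiply these identities over $i\in[n]$ and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:cells} once for each of the $b^n$ shapes, with $\eta=\epsilon/b^n$ and $\beta=\delta/b^n$. For $x\in\cG_K$, define $\widetilde P(x)$ by inserting the resulting estimates into the right-hand side of~\eqref{eq:dyadic} at $y=Kx+\one$, and clipping the sum to $[0,1]$.

With probability at least $1-\delta$, all the runs succeed. In that case, for every $x$, the sum has at most $b^n$ terms, each with error at most $\epsilon/b^n$. Its true value is $F(x)$ by~\eqref{eq:grid}, and clipping cannot increase the error. Hence $|\widetilde P(x)-F(x)|\le\epsilon$ on all of $\cG_K$.

The total number of queries is
\[
b^n\cdot\cO\!\left(\frac{8^n\,b^{3n}}{\epsilon^3}\,nb\,\Bigl(nb+\log\frac{b^n}{\delta}\Bigr)\right)
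=\cO\!\left(\frac{n\,8^n\,b^{4n+1}\,\bigl(nb+\log(1/\delta)\bigr)}{\epsilon^3}\right).
\]
Since $b=\cO(\log K)$, this is at most $\frac{1}{\epsilon^3}\log(K/\delta)^{\cO(n)}$. \qed

\medskip
The algorithm never enumerates the grid. It stores the indices $v_k$ for each shape, and it evaluates $\widetilde P(x)$ by at most $2b^n$ counts in these lists. Both learning and evaluation therefore take time polynomial in the query bound.

\section{Learning in Small Markets}

For completeness, we recall how~\cite{CLM26a} derives the pricing results from the theorem. An intermediary posts a price in $[0,1]$ to each of $n$ agents and sees only whether all of them accept. For a seller, let $X_i$ be the valuation and $x_i$ the price. For a buyer, let them be one minus the valuation and one minus the price. A trade then happens exactly when $X\le x$. The goal is to maximize $F(x)f(x)$, where $f:[0,1]^n\to[0,1]$ is known and $L$-Lipschitz in the $\ell_1$-norm.

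\begin{corollary}
With probability at least $1-\delta$, an $\epsilon$-optimal price vector can be found with $\frac{1}{\epsilon^3}\log(nL/(\epsilon\delta))^{\cO(n)}$ queries. Over $T$ rounds, expected regret $T^{3/4}\log(nLT)^{\cO(n)}$ against the best fixed price vector is achievable.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\epsilon/3$ and $K=\lceil3nL/\epsilon\rceil$, and maximize $\widetilde Pf$ over $\cG_K$. Rounding a point up to the grid does not decrease $F$ and lowers $f$ by at most $nL/K\le\epsilon/3$. Using $\widetilde P$ in place of $F$ loses at most another $2\epsilon/3$. For the regret bound, take $\epsilon=T^{-1/4}$ and $\delta=1/T$, and post the resulting prices in all remaining rounds.
\end{proof}

\section{Open Problems}

\paragraph{Dependence on the Dimension}
The factor $b^{4n}$ comes from solving $b^n$ instances, each to accuracy proportional to $\epsilon/b^n$. We have not tried to optimize it. Our proof does not settle the question, raised in~\cite{CLM26a}, of the best dependence on $n$.

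\paragraph{Regret in Higher Dimensions}
For profit maximization in bilateral trade ($n=2$), the optimal regret is now known to be $\widetilde\Theta(T^{2/3})$~\cite{CLM26b,BDFL26}, and \cite{CLM26b} asks whether this rate extends to every fixed $n$. Our reduction does not answer this, because the terms of~\eqref{eq:lex} may require posting prices that are far from optimal.

\end{document}
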